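# The kernel determines the rate: exact posterior exponents for multivariate Dirichlet mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dirichlet mixtures of normal densities adapt to every degree of smoothness. We determine what happens with other product kernels. For three families of kernels we prove upper and lower bounds on the posterior convergence rate with matching exponents, when the true density on $\mathbb R^d$ has a locally $\beta$-Hölder logarithm and exponential tails. The Laplace kernel attains the minimax exponent exactly when $\beta\le 2d$, and the Student $t_\nu$ kernel exactly when $\beta\le\nu/2$. Zeros of the characteristic function cause a further polynomial loss. With the Epanechnikov kernel and $\beta=2$, the rate on the line is $n^{-10/29}$ instead of $n^{-2/5}$, and the minimax exponent is attained if and only if $d\ge5$. We also show that a piecewise smooth, rapidly decreasing kernel adapts to all $\beta$ if and only if it is infinitely differentiable.

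## 1 Introduction

In classical density estimation, the choice among the usual symmetric kernels affects only constants ([19]). The Epanechnikov kernel has the best constant ([5]), and no nonnegative kernel can exploit more than two derivatives. The Bayesian counterpart of the kernel estimator is the Dirichlet mixture ([11]). Its Kullback–Leibler support is large for a wide range of kernels ([20]), but the theory of convergence rates was developed for the normal kernel ([8] and [9]).

The main discovery of that theory is that the classical barrier at two derivatives disappears. Following an idea of Rousseau [14], Kruijer, Rousseau and van der Vaart [10] showed that finite mixtures of analytic exponential power kernels adapt to every smoothness level $\beta$. Shen and Ghosal [16] obtained the rate $n^{-\beta/(2\beta+d)}$, up to a logarithm, for Dirichlet mixtures of a product normal kernel on $\mathbb R^d$. Shen, Tokdar and Ghosal [17] extended this to general covariance matrices and anisotropic smoothness, and Scricciolo [15] studied supersmooth kernels by Fourier methods. Vanishing moments therefore do not govern the performance of a kernel in a Bayesian mixture. These results leave open which properties do.

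Much less is known for kernels that are not analytic. For a related prior with Gaussian weights on a grid, de Jonge and van Zanten [2] allowed kernels of finite smoothness. Their upper bounds are polynomially slower than the minimax rate for every such kernel, and they give no lower bounds. Gao and van der Vaart [6] treated the Laplace kernel with a fixed bandwidth, when the true density is itself a Laplace mixture. We know of no result that identifies the smoothness levels to which a Dirichlet mixture of a nonsmooth or heavy-tailed kernel adapts, or its rate outside that range.

We answer both questions in the setting of [16], that is, for a product kernel with independent random bandwidths. Three features of the kernel determine the rate.

The first is its order $s$, where the $(s-1)$th derivative is the first one to jump. If the characteristic function has no zeros, adaptation holds exactly up to $\beta=sd$. Thus finite smoothness need not cost anything, and the range of adaptation grows with the dimension. The second is the presence of zeros of the characteristic function. These shrink the range to $\beta(2\beta+1)\le sd$ and produce a new exponent beyond it. Here our theorem omits an interval of values $\beta<3/2$, which is empty when $sd\ge6$. The third is the tail index $\nu$, which limits adaptation in Hellinger distance to $\beta\le\nu/2$.

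The upper bounds rest on a deconvolution that preserves positivity. As in [3], it discards frequencies near zeros of the characteristic function. We control the loss by averaging over the $d$ bandwidths separately. We then discretize by combining moment matching ([8]) with Smolyak's decomposition ([18]), which was used in [4] for signed combinations of translates of a periodic product kernel. For the lower bounds we show that the posterior concentrates on mixtures with too few components to approximate the truth. The underlying principle, that sets of very small prior mass receive no posterior mass, was used for lower bounds in [1].

Section 2 fixes the notation and the assumptions, and Section 3 states the theorems. Section 4 contains the approximation results, from which the theorems are derived in Section 5. The Appendix gives the remaining proofs.

## 2 Notations and assumptions

### 2.1 Notations

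The data $X^n=(X_1,\dots,X_n)$ are i.i.d. with law $P_0$ and density $f_0$ on $\mathbb R^d$. We write $|x|=\max_i|x_i|$, $Q_a=[-a,a]^d$, and $|k|_1=k_1+\dots+k_d$ for $k\in\{0,1,\dots\}^d$. The standard normal density is $\phi$. The Fourier transform is $\hat u(\xi)=\int e^{-\mathrm i\xi\cdot x}u(x)\,dx$. The Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$ between densities satisfies $H^2\le\|p-q\|_1\le2H$.

If $b$ is the largest integer strictly below $\beta$, the $C^\beta$-norm is the sum of the suprema of the derivatives of order at most $b$ and the $(\beta-b)$-Hölder constants of those of order $b$. Positive constants $c,C$, and those implicit in $\lesssim$, may change from line to line but never depend on $n$ or $\epsilon$. We put $\ell=\log(1/\epsilon)$.

A kernel is a probability density $\psi$ on $\mathbb R$, and $\Psi(x)=\prod_i\psi(x_i)$. For a function $B$ on $\mathbb R^d$ and $\sigma\in(0,\infty)^d$, let $B_\sigma(x)=B(x_1/\sigma_1,\dots,x_d/\sigma_d)/\prod_i\sigma_i$. The mixture with mixing distribution $F$ is $p_{F,\sigma}=\Psi_\sigma*F$.

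### 2.2 Assumptions on the true density

For $\beta>0$, let $\mathcal C_\beta$ be the class of positive densities with the following two properties.

- **(C1) Smoothness:** For some $q\ge0$, the $C^\beta$-norm of $\log f_0$ on $x+Q_1$ is at most $C(1+|x|)^q$ for all $x$.
- **(C2) Tail decay:** For some $\tau>0$, we have $f_0(x)\le C\exp(-c|x|^\tau)$ for all $x$.

**Remark 1** This class contains the one in [16], whose conditions on marginals and monotone tails we do not need. The densities used in our lower bounds satisfy those conditions too.

### 2.3 Assumptions on the kernel

Call $\psi$ *piecewise Schwartz* if finitely many points divide $\mathbb R$ into intervals on each of which $\psi$ agrees with a Schwartz function. We take $\psi$ right-continuous. If such a kernel is not $C^\infty$, its *order* is the least $s\ge1$ for which $\psi^{(s-1)}$ has a jump. Let $a_l\neq0$ be the sizes of these jumps and $t_l$ their positions, and define
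$$J(t)=\sum_l a_le^{-\mathrm itt_l}.$$
We consider three families.

- **(K1) Smooth, with tail index $\nu\in(0,\infty]$:** For $\nu=\infty$, $\psi$ is a Schwartz function. For $\nu<\infty$, $\psi$ is $C^\infty$ with $|\psi^{(k)}(x)|\le C_k(1+|x|)^{-1-\nu-k}$ for all $k$, and $\psi(x)\ge c|x|^{-1-\nu}$ for large $|x|$.
- **(K2) Zero-free, of order $s$:** $\psi$ is piecewise Schwartz of order $s$, $J$ is periodic, and neither $\hat\psi$ nor $J$ has a real zero.
- **(K3) Resonant, of order $s$:** $\psi$ is piecewise Schwartz of order $s$, $J$ is periodic with $J(0)\ne0$, $\hat\psi$ has a real zero, and all real zeros of $\hat\psi$ and $J$ are simple.

In cases (K2) and (K3) we set $\nu=\infty$.

**Remark 2** The normal, logistic, Student and smooth compactly supported kernels satisfy (K1). The Laplace kernel ($s=2$, $J=-1$) and the gamma density with integer shape $s$ ($J=1$) satisfy (K2). The Epanechnikov kernel $\frac34(1-x^2)_+$ has $s=2$, $J(t)=3\cos t$ and $\hat\psi(t)=3(\sin t-t\cos t)/t^3$, so it satisfies (K3). So do the cosine kernel ($s=2$) and the triweight kernel ($s=4$).

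## 3 Main results

The prior $\Pi$ is the law of $p=p_{F,\sigma}$, where $F$ and $\sigma$ are independent and distributed as follows.

- $F$ is a Dirichlet process with base measure $M\bar\alpha$, where $M>0$. The probability measure $\bar\alpha$ has a density bounded below by $\exp\{-C(1+|x|)^C\}$, and $\bar\alpha(Q_z^c)\le\exp(-z^c)$ for large $z$.
- $\sigma_1,\dots,\sigma_d$ are i.i.d. from a law $G$ with a continuous positive density on $(0,\infty)$. For small $x$ this density is at least $e^{-C/x}$, and $G(0,x]\le\exp(-x^{-c})$. For large $x$, $G[x,\infty)\le x^{-c}$.

A normal $\bar\alpha$ and an inverse gamma $G$ qualify. The prior depends on neither $n$ nor $\beta$. Define
$$
r=\frac1{2+D},\qquad
D=\begin{cases}
\max\{d/\beta,\ 2d/\nu\}&\text{under (K1)},\\[2pt]
\max\{d/\beta,\ 1/s\}&\text{under (K2)},\\[2pt]
\max\{d/\beta,\ 1/s+2d/(2\beta+1)\}&\text{under (K3)}.
\end{cases}\tag{3.1}
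$$
The value $D=d/\beta$ gives the minimax exponent $\beta/(2\beta+d)$. Limits of posterior probabilities below are in $P_0$-probability.

**Theorem 1** *Let $\beta>0$ and let $\psi$ satisfy (K1), (K2) or (K3). Under (K3), assume that $\beta\ge3/2$ or $\beta\le sd/4$. Let $\delta>0$.*

*(i) For every $f_0\in\mathcal C_\beta$, $\ \Pi(H(p,f_0)>n^{-r+\delta}\mid X^n)\to0$.*

*(ii) For some $f_0\in\mathcal C_\beta$, $\ \Pi(H(p,f_0)\le n^{-r-\delta}\mid X^n)\to0$.*

*If $\nu=\infty$, both statements also hold for the $L_1$-distance.*

The density in (ii) does not depend on $n$. Some instances follow.

| Kernel | Exponent $r$ | Minimax exactly when |
|---|---|---|
| Normal, logistic, smooth bump | $\frac{\beta}{2\beta+d}$ | always |
| Student $t_\nu$ | $\min\{\frac{\beta}{2\beta+d},\frac{\nu}{2\nu+2d}\}$ | $\beta\le\nu/2$ |
| Laplace | $\min\{\frac{\beta}{2\beta+d},\frac25\}$ | $\beta\le2d$ |
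| Epanechnikov ($\beta\ge\frac32$ or $\beta\le\frac d2$) | $\min\{\frac{\beta}{2\beta+d},\frac{4\beta+2}{10\beta+5+4d}\}$ | $\beta(2\beta+1)\le2d$ |

For $d=1$ and $\beta=2$, the Epanechnikov kernel estimator converges in $L_1$ at the rate $n^{-2/5}$. The posterior built from the same kernel has exponent $10/29$.

The next theorem characterizes full adaptation. It makes no assumption on $\hat\psi$ or $J$.

**Theorem 2** *For a piecewise Schwartz kernel, the following are equivalent.*

*(a) $\psi$ is infinitely differentiable.*

*(b) For all $\beta,\delta>0$ and $f_0\in\mathcal C_\beta$, $\ \Pi(H(p,f_0)>n^{-\beta/(2\beta+d)+\delta}\mid X^n)\to0$.*

*(c) For $f_0=\phi$ and all $\delta>0$, $\ \Pi(H(p,f_0)>n^{-1/2+\delta}\mid X^n)\to0$.*

**Remark 3** These results determine exponents, not logarithmic factors, and the lower bounds concern the posterior distribution rather than its mean. Two cases lack an exact exponent. Under (K3) with $sd/4<\beta<3/2$, our proof gives (i) with $D=1/s+3d/(4\beta)$; take $\kappa=3/(4\beta)$ in (4.1). Kernels with $J(0)=0$, such as the uniform, triangular and biweight kernels, are covered by Theorem 2 but not by Theorem 1.

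## 4 Approximation results

Let $K(\epsilon)$ be the least number of atoms of a probability measure $F$ such that $H(p_{F,\sigma},f_0)\le\epsilon$ for some $\sigma$. Define $K_1(\epsilon)$ in the same way with the $L_1$-distance, so that $K(\epsilon)\ge K_1(2\epsilon)$. The following propositions explain the role of $D$. All results of this section are proved in the Appendix.

**Proposition 1** *Under the assumptions of Theorem 1, every $f_0\in\mathcal C_\beta$ satisfies $K(\epsilon)\le\epsilon^{-D-o(1)}$ as $\epsilon\to0$.*

**Proposition 2** *(a) Let $\psi$ satisfy (K1), (K2) or (K3), and suppose $D>d/\beta$. For each $D'<D$ there is an $f_0\in\mathcal C_\beta$ with $K(\epsilon)\ge\epsilon^{-D'}$ for all small $\epsilon$. If $\nu=\infty$, the same holds for $K_1$.*

*(b) Let $\psi$ be any piecewise Schwartz kernel that is not $C^\infty$, and let $f_0=\phi$. Then $\epsilon^{-c}\le K(\epsilon)\le\epsilon^{-C}$ for all small $\epsilon$.*

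The construction behind Proposition 1 uses bandwidths of size about $\epsilon^\kappa$, where
$$
\kappa=\max\Big\{\frac1\beta,\frac2\nu\Big\},\qquad
\kappa=\max\Big\{\frac1\beta-\frac1{sd},0\Big\},\qquad
\kappa=\max\Big\{\frac1\beta-\frac1{sd},\frac2{2\beta+1}\Big\}\tag{4.1}
$$
under (K1), (K2) and (K3) respectively. A kernel of order $s$ needs about $\epsilon^{-1/s}$ atoms in each cell of that size. Accordingly, $D=d\kappa$ under (K1) and $D=d\kappa+1/s$ otherwise.

Fix $\eta\in(0,1)$ and an even $C^\infty$ function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Put
$$\lambda=\epsilon^{\kappa+\eta},\qquad T=\epsilon^{-2/\nu-\eta/2},\qquad\psi^\circ=\psi\,\chi(\cdot/T),\qquad\Psi^\circ(x)=\prod_i\psi^\circ(x_i).$$
Then
$$\lambda T\le\epsilon^{\eta/2},\qquad\|\Psi-\Psi^\circ\|_1\lesssim\epsilon^2.\tag{4.2}$$
The first lemma removes the bias of the kernel by a uniformly small correction. Its smallness is what keeps the mixing density nonnegative.

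**Lemma 1** *Make the assumptions of Theorem 1, and let $u$ vanish outside $Q_1$ with $\|u\|_{C^\beta}\le C_0$. For all small $\epsilon$ and each $\sigma\in[\lambda,2\lambda]^d$ there is a real function $v=v_\sigma$, vanishing outside $Q_2$, such that*
$$\|v\|_\infty\le\epsilon^c,\qquad \mathrm E\,\|\Psi^\circ_\sigma*(u+v)-u\|_2^2\le\epsilon^2\ell^C.$$
*Here $\mathrm E$ is the uniform average over $\sigma\in[\lambda,2\lambda]^d$. The constants and the threshold for $\epsilon$ are uniform in $u$.*

The second lemma discretizes a bounded mixing density. For a function $\varphi$ on $[0,1]$ that is an $(s-1)$-fold integral of a function of bounded variation, let $\|\varphi\|_{(s)}=\sup|\varphi|+\operatorname{Var}\varphi^{(s-1)}$.

**Lemma 2** *Let $s,L\ge1$ be integers and let $\Lambda$ be a measure on $[0,1)^d$ with density between $0$ and $1$. There is a nonnegative measure $\Lambda'$ on $[0,1)^d$, with the same mass and at most $C2^LL^{d-1}$ atoms, such that for all $\varphi_1,\dots,\varphi_d$,*
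$$\Big|\int\prod_i\varphi_i(y_i)\,d(\Lambda-\Lambda')(y)\Big|\le C2^{-Ls}L^{d-1}\prod_i\|\varphi_i\|_{(s)}.$$
*The constant depends only on $s$ and $d$.*

## 5 Proof of Theorems

### 5.1 Some useful results

In this section $\psi$ is piecewise Schwartz or satisfies (K1). Both $\psi$ and $x\psi(x)$ then have bounded variation, which gives
$$\|\Psi_\sigma(\cdot-\mu)-\Psi_{\sigma'}(\cdot-\mu')\|_1\lesssim\sum_i\Big(\frac{|\mu_i-\mu_i'|}{\sigma_i}+\Big|\log\frac{\sigma_i'}{\sigma_i}\Big|\Big).\tag{5.1}$$

**Lemma 3** *Let $f_0$ be a bounded density. If $F$ has $K$ atoms and $\|p_{F,\sigma}-f_0\|_1\le1/4$, then $\max_i\sigma_i\le C$ and $K\prod_i\sigma_i\ge c$. In particular, $1/\sigma_i\lesssim K$ for each $i$.*

We use three standard facts.

- **(F1)** If $f/p\le B$, then $\int f\log^j(f/p)\lesssim H^2(f,p)(1+\log B)^j$ for $j=1,2$ ([9], Lemma 8).
- **(F2)** Suppose both integrals in (F1) are at most $e^2$ for all $p\in\mathcal B$. For a sample from $f$, with probability at least $1-1/(ne^2)$, we have $\int\prod_i(p/f)(X_i)\,d\Pi(p)\ge\Pi(\mathcal B)\exp(-2ne^2)$ ([7], Lemma 8.1).
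- **(F3)** Suppose $ne_n^2\to\infty$ and $\mathcal F_n$ is covered by $\exp\{o(ne_n^2)\}$ Hellinger balls of radius $o(e_n)$. Then there are tests of $f_0$ against $\{p\in\mathcal F_n:H(p,f_0)>e_n\}$ with both error probabilities at most $\exp(-cne_n^2)$ ([7], Section 7).

For any $r\in(0,1/2)$ and $\eta\in(0,r)$, put $N_n=\lceil n^{1-2r+\eta}\rceil$. Let $\mathcal M_n$ be the set of mixtures with at most $N_n$ atoms, all in $Q_{n^{C_1}}$, and with $\sigma\in[n^{-C_1},e^{n^2}]^d$. Here $C_1$ is a large constant depending on the prior. Let $\mathcal F_n$ be the set of densities within $L_1$-distance $2/n$ of $\mathcal M_n$. This sieve is of the type used in [16] and [17], and it does not depend on $f_0$.

Discretize the weights, the locations and the $\log\sigma_i$ on grids of polynomially small mesh. By (5.1),
$$\mathcal F_n\text{ has a }3/n\text{-net in }L_1\text{ with at most }\exp(CN_n\log n)\text{ elements.}\tag{5.2}$$

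**Lemma 4** *Suppose $f_0$ satisfies (C2) and $K(n^{-r})\le n^{1-2r+o(1)}$. Then*
$$\Pi(\mathcal F_n\mid X^n)\to1,\qquad\Pi(H(p,f_0)>n^{-r+\eta}\mid X^n)\to0.$$

### 5.2 Proof of Theorem 1 (Part I)

The exponent in (3.1) satisfies $rD=1-2r$. Assertion (i) therefore follows from Proposition 1 and Lemma 4. We now prove that lemma.

Write $F=\sum_h\pi_h\delta_{\theta_h}$ with $\pi_h=V_h\prod_{j<h}(1-V_j)$, where the $V_h\sim\mathrm{Be}(1,M)$ and $\theta_h\sim\bar\alpha$ are independent. The variables $-\log(1-V_h)$ are exponential with rate $M$. Hence, as in [12],
$$\Pr\Big(\sum_{h>N_n}\pi_h>1/n\Big)=\Pr\{\mathrm{Poi}(M\log n)\ge N_n\}\le\Big(\frac{eM\log n}{N_n}\Big)^{N_n}.$$
With the tail conditions on $\bar\alpha$ and $G$, this gives
$$\Pi(\mathcal F_n^c)\lesssim e^{-N_n}.\tag{5.3}$$

Next we bound the marginal likelihood from below. Let $\epsilon_n=n^{-r}$ and $A=(\log n)^{2/\tau}$, so that $P_0(Q_A^c)\le n^{-2}$ for large $n$. Take a mixture with $K=K(\epsilon_n)$ atoms and bandwidth $\sigma$, within Hellinger distance $\epsilon_n$ of $f_0$. It gives mass $O(\epsilon_n^2)$ to $Q_A^c$. By Lemma 3, $\sigma$ is bounded, so the atoms outside $Q_{2A}$ have total weight $O(\epsilon_n^2)$. Move these atoms to the origin.

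The kernel may have compact support, so we add atoms to keep the mixture away from zero. Choose an interval $[t_*-2w,t_*+2w]$ on which $\psi\ge c$. The grid $\prod_i(w\sigma_i\mathbb Z)\cap Q_{2A}$ has $O(A^dK)$ points, by Lemma 3. For each $x\in Q_A$, some grid point $\mu$ satisfies $|(x_i-\mu_i)/\sigma_i-t_*|\le w$ for all $i$. Mix in the uniform distribution on this grid with weight $\epsilon_n^2$.

We obtain $p^*=\sum_{h\le N}w_h\Psi_\sigma(\cdot-\mu_h)$ with $N\le n^{1-2r+o(1)}$ and $H(p^*,f_0)\lesssim\epsilon_n$. Each grid point has weight at least $n^{-2}$.

Let $v_h\in[0,1]$ be the stick-breaking ratios of $(w_h)$, and write $\sigma'$ for the random bandwidth. Let $\mathcal B_n$ be the event that
$$|V_h-v_h|\le n^{-5},\qquad|\theta_h-\mu_h|\le n^{-5},\qquad|\log(\sigma_i'/\sigma_i)|\le n^{-5}$$
for all $h\le N$ and $i\le d$. By the assumptions on the prior and Lemma 3,
$$-\log\Pi(\mathcal B_n)\lesssim N(\log n)^C+\sum_i1/\sigma_i\le n^{1-2r+o(1)}.$$
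On $\mathcal B_n$ we have $|\pi_h-w_h|\le n^{-4}$ for $h\le N$. Therefore $\|p-p^*\|_1\lesssim n^{-3}$ by (5.1), and $p\gtrsim n^{-2}$ on $Q_A$.

Put $f_n=f_01_{Q_A}/P_0(Q_A)$. On $\mathcal B_n$, $H(p,f_n)\lesssim\epsilon_n$ and $f_n/p\lesssim n^2$. Apply (F1) and (F2) to $f_n$. The laws of samples of size $n$ from $f_n$ and $f_0$ differ by at most $1/n$ in total variation, and $f_n\ge f_0$ on $Q_A$. So, with $P_0$-probability tending to one,
$$\int\prod_{i=1}^n\frac p{f_0}(X_i)\,d\Pi(p)\ge\exp\{-n^{1-2r+o(1)}\}.\tag{5.4}$$

The same integral restricted to $\mathcal F_n^c$ has expectation at most $\Pi(\mathcal F_n^c)$. Thus (5.3) and (5.4) give the first assertion of the lemma. By (5.2), fact (F3) applies with $e_n=n^{-r+\eta}$. Its error bound $\exp(-cn^{1-2r+2\eta})$ and (5.4) give the second assertion. □

### 5.3 Proof of Theorem 1 (Part II)

We may assume $r+\delta<1/2$. By Proposition 1 and Lemma 4, the posterior concentrates on $\mathcal F_n$ for every $f_0\in\mathcal C_\beta$ and every $\eta$. It suffices to choose $f_0$ and $\eta$ so that the ball of radius $n^{-r-\delta}$ around $f_0$ misses $\mathcal F_n$ for all large $n$.

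Suppose first that $D>d/\beta$. Choose $D'<D$ and $\eta$ with $(r+\delta)D'>1-2r+\eta$, and take $f_0$ from Proposition 2(a). If the ball met $\mathcal F_n$, then $K(2n^{-r-\delta})\le N_n$, which fails for large $n$. When $\nu=\infty$, the same argument applies to the $L_1$-ball and $K_1$.

Now suppose that $D=d/\beta$. Let $\zeta\not\equiv0$ be a smooth function with integral zero, supported in $(0,1)^d$. For $\gamma>\beta$ and independent random signs $\omega_{jk}$, put
$$f_0(x)=\phi(x)+c\sum_{j\ge1}2^{-j\gamma}\sum_{k\in\{0,\dots,2^j-1\}^d}\omega_{jk}\,\zeta(2^jx-k).$$
For small $c$, every realization lies in $\mathcal C_\beta$. Given $n$, choose $j$ with $2^{jd}\asymp n^\eta N_n$. Then $2^{-j\gamma}\asymp n^{-\gamma(r/\beta+2\eta/d)}$. Fix $\gamma-\beta$ and $\eta$ so small that this is at least $n^{-r-\delta/2}$.

Fix a function $p$ and condition on the signs at all levels other than $j$. Suppose two sign vectors at level $j$ both give $\|f_0-p\|_1\le3n^{-r-\delta}$. The bumps at that level have disjoint supports, so the vectors differ in a fraction $O(n^{-\delta/2})<1/4$ of their entries. By Hoeffding's inequality,
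$$\Pr(\|f_0-p\|_1\le3n^{-r-\delta})\le\exp(-2^{jd}/8).$$
Sum this bound over the net in (5.2), and then over $n$. By the Borel–Cantelli lemma, almost every $f_0$ is at $L_1$-distance more than $2n^{-r-\delta}$ from $\mathcal F_n$ for all large $n$. This proves (ii) for both distances. □

### 5.4 Proof of Theorem 2

Theorem 1 shows that (a) implies (b). Since $\phi\in\mathcal C_\beta$ for all $\beta$, (b) implies (c).

Suppose (a) fails, and let $f_0=\phi$. By Proposition 2(b),
$$D_*=\limsup_{\epsilon\to0}\frac{\log K(\epsilon)}{\log(1/\epsilon)}\in(0,\infty).$$
Lemma 4 applies with $r=1/(2+D_*)$. Choose $\delta>0$ with $r+\delta<1/2$, and $\eta<\min(r,\delta D_*)$. Since $K$ is monotone, $K(2n^{-r-\delta})>N_n$ along a subsequence. Along it, the Hellinger ball of radius $n^{-r-\delta}$ misses $\mathcal F_n$, so its posterior mass tends to zero. Hence (c) fails. □

## 6 Appendix

We begin with three auxiliary lemmas. The first is used for deconvolution and the other two for the lower bounds.

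Under (K2) or (K3), put $m(t)=(1+\mathrm it)^s\hat\psi(t)$. Then $m-J$ is the Fourier transform of a piecewise Schwartz function, so
$$|(m-J)^{(k)}(t)|\le C_k(1+|t|)^{-1},\qquad k\ge0.\tag{6.1}$$
In particular, $m$ and all its derivatives are bounded. Choose a nonnegative $\theta\in C_c^\infty(0,\infty)$ with $\sum_{k\ge0}\theta(2^ky)=1$ for $0<y\le\|m\|_\infty$. Define
$$q_k(t)=\theta(2^k|m(t)|)/m(t),$$
with $q_k=0$ at the zeros of $m$.

**Lemma 5** *Assume (K2) or (K3).*

*(a) For $y>0$, the sets $\{|m|\le y\}$ and $\{|J|\le y\}$ meet every unit interval in measure at most $Cy$.*

*(b) $q_k$ is the Fourier transform of a measure of total variation at most $C2^{3k/2}$.*

**Proof** (a) Let $g$ be $m$ or $J$. Periodicity of $J$, simplicity of the zeros and (6.1) give $|g|+|g'|\ge c_0>0$. We may assume $y<c_0/2$. Split the unit interval into $O(1)$ pieces, on each of which $g'$ varies by at most $c_0/4$. If $|g(t)|\le y$ at a point of a piece, then $|g'(t)|\ge c_0/2$. The component of $g$ in the direction $g'(t)\in\mathbb C$ then has derivative at least $c_0/4$ throughout the piece. So the piece contributes measure at most $8y/c_0$.

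(b) Put $y=2^{-k}$ and $\Theta(z)=\theta(|z|)/z$, a smooth compactly supported function on $\mathbb C=\mathbb R^2$. Write $yq_k=P+W$, where
$$P=\Theta(J/y),\qquad W=\Theta(m/y)-\Theta(J/y).$$
The function $P$ is periodic. By (a), $\|P\|_2\lesssim y^{1/2}$ and $\|P'\|_2\lesssim y^{-1/2}$ over one period. By the Cauchy–Schwarz inequality, its Fourier coefficients have absolute sum at most $C\{\|P\|_2+(\|P\|_2\|P'\|_2)^{1/2}\}\lesssim1$.

By (6.1), $|W(t)|+y|W'(t)|\lesssim\min\{1,(y|t|)^{-1}\}$. By (a), the support of $W$ meets each unit interval in measure $O(y)$. Summing over unit intervals gives $\|W\|_2\lesssim1$ and $\|W'\|_2\lesssim1/y$. The inverse Fourier transform of $W$ therefore has $L_1$-norm at most $C(\|W\|_2\|W'\|_2)^{1/2}\lesssim y^{-1/2}$. □

The next lemma expresses that the jumps of the components cannot all cancel in a mixture with few atoms.

**Lemma 6** *Let $\psi$ be piecewise Schwartz of order $s$. Let $F$ have $K$ atoms, and let $\sigma_1\le C_0$. Suppose $\|p_{F,\sigma}-f\|_1\le\epsilon$ for a function $f$ that is $C^s$ in $x_1$ and satisfies $|f|+\sigma_1^s|\partial_1^sf|\le C_0$. Then, for $|t|\le1$, $0<h\le1$ and $Z\ge1$,*
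$$|J(\sigma_1t)\,\hat F(t,0,\dots,0)|\lesssim h^{-s}\epsilon+hZ^{d-1}K\prod_i\sigma_i+(d-1)\int_{|x|>Z}\psi.\tag{6.2}$$
*If $J(0)\ne0$ and $\epsilon$ is small, then $K\prod_i\sigma_i\gtrsim\epsilon^{-1/s}$.*

**Proof** Write $F=\sum_jw_j\delta_{\mu_j}$ and $p=p_{F,\sigma}$. Let $E$ be the union over $j$ and $l$ of the boxes
$$\{x:\ |x_1-\mu_{j1}-\sigma_1t_l|\le h\sigma_1,\ \ |x_i-\mu_{ji}|\le Z\sigma_i\text{ for }i\ge2\}.$$
Its volume satisfies $|E|\lesssim hZ^{d-1}K\prod_i\sigma_i$. Convolve $1_E$ in the variable $x_1$ with a standard mollifier supported in $[-h\sigma_1,h\sigma_1]$, and multiply by $e^{-\mathrm itx_1}$. The resulting function $\varphi$ satisfies
$$|\varphi|\le1,\qquad\int|\varphi|=|E|,\qquad\sigma_1^s|\partial_1^s\varphi|\lesssim h^{-s}.$$
It equals $e^{-\mathrm itx_1}$ on the central section $x_1=\mu_{j1}+\sigma_1t_l$ of each box.

Let $I=(-\sigma_1)^s\int p\,\partial_1^s\varphi$. Replacing $p$ by $f$ and integrating by parts gives $|I|\lesssim h^{-s}\epsilon+|E|$.

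On the other hand, the $s$th distributional derivative of $\psi$ is $\sum_la_l\delta_{t_l}+b$, with $b$ piecewise Schwartz. Put $B(x)=b(x_1)\prod_{i\ge2}\psi(x_i)$. Moving the derivatives onto $p$ gives
$$I=J(\sigma_1t)\hat F(t,0,\dots,0)+O\Big((d-1)\int_{|x|>Z}\psi\Big)+\int\varphi\,(B_\sigma*F).$$
Since $\Psi$ is bounded below on some cube and $B$ decays rapidly, $|B|\le\sum_kc_k\Psi(\cdot-y_k)$ for some points $y_k$ and summable $c_k\ge0$. So $|B_\sigma*F|$ is dominated by a combination of translates of $p$ with coefficients $c_k$. Each translate has integral at most $\epsilon+C_0|E|$ against $|\varphi|$. This proves (6.2).

For the last assertion take $t=0$, $Z$ a large constant, and $h$ a large multiple of $\epsilon^{1/s}$. The first and third terms in (6.2) then contribute at most $|J(0)|/2$. □

**Lemma 7** *Let $\gamma>\beta$ be a noninteger. Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put $U(x)=\vartheta(x)e^{-\gamma x}\cos(e^x)$. There is a constant $c_1>0$ such that the density*
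$$f_1(x)\propto\operatorname{sech}((\gamma-\beta)x)+c_1U(x)$$
*satisfies $|\hat f_1(t)|\gtrsim(1+|t|)^{-\gamma-1/2}$ for all real $t$, and $\prod_if_1(x_i)\in\mathcal C_\beta$.*

**Proof** The $k$th derivative of $U(x)\cosh((\gamma-\beta)x)$ is $O(e^{(k-\beta)x})$ for $x\ge0$ and vanishes for $x\le0$. By interpolation this function has finite $C^\beta$-norm. So (C1) and (C2) hold for all small $c_1$.

Let $P$ be the sum of the terms of degree less than $\gamma$ in the Taylor series of the cosine. Analytic continuation of the Mellin transform of the cosine gives
$$\int_0^\infty y^{z-1}\{\cos y-P(y)\}\,dy=\Gamma(z)\cos(\pi z/2),\qquad\operatorname{Re}z=-\gamma.$$
Substitute $y=e^x$ and $z=-\gamma-\mathrm it$. The function $e^{-\gamma x}\{\cos(e^x)-P(e^x)\}$ differs from $U$ by a Schwartz function. Stirling's formula therefore gives $|\hat U(t)|\sim\sqrt{\pi/2}\,|t|^{-\gamma-1/2}$ as $|t|\to\infty$.

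The transform of the hyperbolic secant is positive and decays exponentially, so it remains to exclude zeros of $\hat f_1$. At such a zero, $\hat U(t)$ is real and nonzero, and $t$ determines $c_1$. The function $\operatorname{Im}\hat U$ is real analytic, and it is not identically zero because $U$ is not even. Hence only countably many values of $c_1$ must be avoided. □

**Proof of Lemma 1** *Case (K1).* We use the iterated correction of [14] and [10], after a preliminary smoothing. Put $R=\epsilon^{-1/\beta}$. Let $u_0$ be the convolution of $u$, at scale $1/R$, with a smooth compactly supported function of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Then $\|u-u_0\|_\infty\lesssim\epsilon$, and the derivatives of $u_0$ of order $k$ are $O(R^k)$.

Let $S$ be convolution with $\Psi^\circ_\sigma$, and let $\tau_y$ be translation by $y$. We have
$$I-S=\Big(1-\int\Psi^\circ\Big)I+\int(I-\tau_y)\Psi^\circ_\sigma(y)\,dy,\qquad
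\Big\|\prod_{j\le k}(I-\tau_{y_j})u_0\Big\|_\infty\le C_k\prod_{j\le k}\min(1,R|y_j|).$$
With $c'=\min(1,\nu/2)$, we have $\int\min(1,R|y|)\Psi_\sigma(y)\,dy\lesssim(\lambda R)^{c'}\le\epsilon^{c'\eta}$. Together with (4.2), this gives $\|(I-S)^ku_0\|_\infty\le C_k\epsilon^{c'\eta k}$.

Fix an integer $N\ge1/(c'\eta)$ and define $v$ by $u+v=\sum_{k=0}^{N-1}(I-S)^ku_0$. Then $\|v\|_\infty\lesssim\epsilon^{c'\eta}$, and $S(u+v)=u_0-(I-S)^Nu_0$ is uniformly within $O(\epsilon)$ of $u$. By (4.2), all these functions vanish outside $Q_2$ for small $\epsilon$.

*Cases (K2) and (K3).* By (4.2) we may work with $\Psi$ in place of $\Psi^\circ$. Choose $t_0>0$ with $|\hat\psi|\ge1/2$ on $[-4t_0,4t_0]$. Put $R_j=2^jt_0/\lambda$, $\Phi(\xi)=\prod_i\chi(\xi_i)$, and
$$\Phi_0=\Phi(\cdot/R_0),\qquad\Phi_j=\Phi(\cdot/R_j)-\Phi(\cdot/R_{j-1})\quad(j\ge1).$$
Define $u_j$ by $\hat u_j=\Phi_j\hat u$. Since $u\in C^\beta$ has compact support, the usual Littlewood–Paley estimates give $\|u_j\|_\infty+\|u_j\|_2\lesssim R_j^{-\beta}$ for $j\ge1$. We discard the blocks $j\ge1$ with $R_j>\epsilon^{-1/\beta}$, whose sum has $L_2$-norm $O(\epsilon)$. There remain $O(\ell)$ blocks.

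Define $g_0$ by $\hat g_0=\Phi_0\hat u/\hat\Psi_\sigma$, so that $\Psi_\sigma*g_0=u_0$. As functions of $\lambda\xi$, the multipliers $\Phi_0/\hat\Psi_\sigma$ lie in a bounded subset of $C_c^\infty$ and equal one at the origin. Hence $\|g_0-u\|_\infty\lesssim\lambda^{\min(\beta,1)}$.

For the retained $j\ge1$, define the real function $g_j$ by
$$\hat g_j(\xi)=\hat u_j(\xi)\prod_i(1+\mathrm i\sigma_i\xi_i)^s\sum_{|k|_1\le L_j}\prod_iq_{k_i}(\sigma_i\xi_i).$$
Under (K2) we have $\inf|m|>0$, so only finitely many $q_k$ are nonzero. We take $L_j$ to be a constant large enough to include all nonzero terms. Under (K3) we take $L_j=\lceil\log_2(\epsilon^{-2}R_j^{-2\beta})\rceil\ge0$.

*The error.* Under (K2), $\Psi_\sigma*g_j=u_j$. Under (K3), for each $\xi$ and almost every $\sigma$, the transform of $u_j-\Psi_\sigma*g_j$ is $\hat u_j(\xi)$ times
$$e_j(\xi)=\sum_{|k|_1>L_j}\prod_i\theta(2^{k_i}|m(\sigma_i\xi_i)|)\in[0,1].$$
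Uniformly in $\xi_i$, we have $\Pr(|m(\sigma_i\xi_i)|\le y)\lesssim y$. Indeed, if $\lambda|\xi_i|\le2t_0$, then $|m(\sigma_i\xi_i)|\ge1/2$. Otherwise $\sigma_i\xi_i$ is uniform on an interval of length at least $2t_0$, and Lemma 5(a) applies. Since the $\sigma_i$ are independent,
$$\mathrm E\,e_j(\xi)^2\le\mathrm E\,e_j(\xi)\lesssim\sum_{|k|_1>L_j}2^{-|k|_1}\lesssim\ell^{d-1}2^{-L_j}.$$
Plancherel's theorem now gives $\mathrm E\|u_j-\Psi_\sigma*g_j\|_2^2\lesssim\ell^{d-1}\epsilon^2$.

*The size of the correction.* Bernstein's inequality and Lemma 5(b) give
$$\|g_j\|_\infty\lesssim\ell^d\,2^{3L_j/2}(\lambda R_j)^{sd}R_j^{-\beta}\lesssim\ell^d\times
\begin{cases}\lambda^{sd}R_j^{sd-\beta}&\text{under (K2)},\\ \epsilon^{-3}\lambda^{sd}R_j^{sd-4\beta}&\text{under (K3)}.\end{cases}$$
The two expressions after the brace are monotone in $R_j$, so it suffices to evaluate them at $\epsilon^{-1/\beta}$ and at $t_0/\lambda$. At the first point both equal $\lambda^{sd}\epsilon^{1-sd/\beta}$. This is at most $\epsilon^{sd\eta}$, because $\kappa\ge1/\beta-1/(sd)$.

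At the second point they are of order $\lambda^\beta$ and $\epsilon^{-3}\lambda^{4\beta}$. The latter is at most $\epsilon^{4\beta\eta}$ provided $4\beta\kappa\ge3$. By (4.1), this holds if $\beta\ge3/2$ or $\beta\le sd/4$. Consequently $g=\sum_jg_j$ satisfies $\|g-u\|_\infty\le\epsilon^c$.

*The support.* We have $\lambda2^{L_j}\lesssim\epsilon^\eta$. This is clear under (K2). Under (K3) it follows from $\lambda2^{L_j}\lesssim\lambda^{2\beta+1}\epsilon^{-2}$ and $\kappa\ge2/(2\beta+1)$.

Set $L_0=0$, and write $g_j=b_j*u$, where $\hat b_j$ is the multiplier applied to $\hat u$ above. It is supported in a set of volume at most $\epsilon^{-C}$. Since $|q_k^{(N)}|\le C_N2^{k(N+1)}$, its derivatives of order $N$ are at most $C_N\epsilon^{-C}(\lambda2^{L_j})^N$, with the exponent $C$ independent of $N$. Integration by parts gives $|b_j(x)|\le C_N\epsilon^{-C}(\epsilon^\eta/|x|)^N$. Taking $N$ large, we get $\|g1_{Q_2^c}\|_2\lesssim\epsilon$. So $v=g1_{Q_2}-u$ has the required properties. □

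**Proof of Lemma 2** Let $P_j$ be the orthogonal projection of $L_2[0,1)$ onto the functions that are polynomials of degree less than $s$ on each dyadic interval of length $2^{-j}$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. On each such interval $O$, the projection $P_j$ is bounded in the supremum norm. Taylor's formula on each $O$ therefore gives
$$\sum_O\sup_O|\varphi-P_j\varphi|+\sum_O\sup_O|\Delta_j\varphi|\lesssim2^{-j(s-1)}\|\varphi\|_{(s)}.\tag{6.3}$$

Let $\mathcal V$ be the sum of the ranges of $P_{j_1}\otimes\dots\otimes P_{j_d}$ over $|j|_1=L$. Its dimension is $O(2^LL^{d-1})$. By Richter's form of Carathéodory's theorem ([13]), some nonnegative measure $\Lambda'$ with at most $\dim\mathcal V$ atoms integrates every member of $\mathcal V$ as $\Lambda$ does. In particular, both measures give mass at most $2^{-L}$ to every dyadic box of volume $2^{-L}$.

Insert $I=\sum_{j\le l}\Delta_j+(I-P_l)$ in one coordinate after another. This gives Smolyak's identity
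$$I=\sum_{|j|_1\le L}\bigotimes_{i=1}^d\Delta_{j_i}+\sum_{k=1}^d\ \sum_{j_1+\dots+j_k=L}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_{k-1}}\otimes(I-P_{j_k})\otimes I\otimes\dots\otimes I.$$
Apply it to $\prod_i\varphi_i(y_i)$. The first sum lies in $\mathcal V$, so it integrates to zero against $\Lambda-\Lambda'$.

For a term of the second sum, partition the cube into dyadic boxes of levels $(j_1,\dots,j_k,0,\dots,0)$. Each box has $(\Lambda+\Lambda')$-mass at most $2^{1-L}$. By (6.3), the suprema of the term over the boxes add up to at most $C2^{-L(s-1)}\prod_i\|\varphi_i\|_{(s)}$. There are $O(L^{d-1})$ such terms, and the lemma follows. □

**Proof of Proposition 1** Let $A=\ell^{2/\tau}$, so that $P_0(Q_{A-2}^c)\lesssim\epsilon^2$. By (C1) we can choose $\rho=\ell^{-C}$ with the following property. For every $z\in Q_{A+4}$, the function $y\mapsto f_0(z+\rho y)/f_0(z)$ on $Q_4$ takes values in $[1/2,2]$ and has uniformly bounded $C^\beta$-norm.

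Take a smooth $\zeta$ supported in $Q_1$ with $\sum_{k\in\mathbb Z^d}\zeta(\cdot-k)=1$. For $\rho k\in Q_{A+2}$, let $u_k(y)=\zeta(y)f_0(\rho k+\rho y)/f_0(\rho k)$, and let $v_k$ be the correction given by Lemma 1. Summing over these $k$, put
$$g(x)=f_0(x)1_{Q_{A+3}}(x)+\sum_kf_0(\rho k)\,v_k(x/\rho-k).$$
The supports have bounded overlap and $\|v_k\|_\infty\le\epsilon^c$. Hence $0\le g\le2f_0$ for small $\epsilon$.

Let $e_k=\Psi^\circ_\sigma*(u_k+v_k)-u_k$, which vanishes outside $Q_3$. For $x\in Q_A$,
$$\Psi^\circ_{\rho\sigma}*g(x)-f_0(x)=\sum_kf_0(\rho k)\,e_k(x/\rho-k).$$
Using bounded overlap again,
$$\mathrm E\int_{Q_A}\frac{(\Psi^\circ_{\rho\sigma}*g-f_0)^2}{f_0}\lesssim\sum_k\rho^df_0(\rho k)\,\mathrm E\|e_k\|_2^2\lesssim\epsilon^2\ell^C.\tag{6.4}$$
Fix a $\sigma$ for which the integral is at most its average.

Partition $\mathbb R^d$ into cells with sides $\rho\sigma_1,\dots,\rho\sigma_d$. At most $\ell^C\lambda^{-d}$ of them meet the support of $g$. On each of these, apply Lemma 2 to $g$ after rescaling, with $2^L\asymp\epsilon^{-1/s}$. Under (K1), $s$ is here an arbitrary fixed integer. We obtain a nonnegative measure $\Lambda$ with the same cell masses as $g$ and with at most
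$$\ell^C\epsilon^{-d\kappa-d\eta-1/s}\tag{6.5}$$
atoms.

The sum $\sum_{k\in\mathbb Z}\|\psi^\circ(t-k-\cdot)\|_{(s)}$ is bounded uniformly in $t$ and $T$. By (4.2), the cells that contribute to the convolution at $x\in Q_A$ lie in $x+Q_\rho$, where $g\le4f_0(x)$. So $p^\circ=\Psi^\circ_{\rho\sigma}*\Lambda$ satisfies
$$|p^\circ(x)-\Psi^\circ_{\rho\sigma}*g(x)|\lesssim\epsilon\,\ell^{d-1}f_0(x),\qquad x\in Q_A.$$
Also $\int_{Q_A^c}p^\circ\le2P_0(Q_{A-2}^c)$. With (6.4), this gives $\|\sqrt{p^\circ}-\sqrt{f_0}\|_2\le\epsilon\ell^C$.

Replacing $\Psi^\circ$ by $\Psi$ adds $O(\epsilon)$ to this distance, by (4.2). Normalizing $\Lambda$ at most doubles it. Thus $K(\epsilon\ell^C)$ is at most (6.5). The proposition follows because $\eta$ is arbitrary, as is $s$ under (K1). □

**Proof of Proposition 2** (a) Let $F$ have $K$ atoms, and let $p=p_{F,\sigma}$ be within $\epsilon$ of $f_0$. We use the Hellinger distance under (K1) and the $L_1$-distance otherwise. By Lemma 3, $\sigma$ is bounded.

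Under (K1), we have $\nu<\infty$ and $D=2d/\nu$. Take $f_0=\phi$. Then $p$ gives mass $O(\epsilon^2)$ to $\{|x_i|>\ell\}$. Every component, wherever it is centered, gives this set mass at least $c(\sigma_i/\ell)^\nu$. Hence $\sigma_i\lesssim\ell\epsilon^{2/\nu}$, and Lemma 3 yields $K\gtrsim\ell^{-d}\epsilon^{-2d/\nu}$.

Under (K2), $D=1/s$. Lemma 6 with $f=f_0=\phi$ gives $K\gtrsim\epsilon^{-1/s}$.

Under (K3), the condition $D>d/\beta$ means that $\beta(2\beta+1)>sd$. Take $f_0(x)=\prod_if_1(x_i)$ from Lemma 7, and let $z$ be a real zero of $\hat\psi$. The Fourier transform of the $i$th marginal of $p$ vanishes at $z/\sigma_i$. Hence $|\hat f_1(z/\sigma_i)|\le\epsilon$, and so
$$\sigma_i\lesssim\epsilon^{2/(2\gamma+1)},\qquad i=1,\dots,d.\tag{6.6}$$
Put $R=\epsilon^{-1/\gamma}$. Define $f$ by replacing $U(x_1)$ with $U(x_1)\{1-\vartheta(x_1-\log R)\}$ in the first factor of $f_0$. Then $\|f-f_0\|_1\lesssim R^{-\gamma}=\epsilon$. Moreover, since $\gamma(2\gamma+1)>s$,
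$$\sigma_1^s|\partial_1^sf|\lesssim1+\sigma_1^sR^{s-\gamma}\lesssim1+\epsilon^{1-s/\{\gamma(2\gamma+1)\}}\lesssim1.$$
Lemma 6 and (6.6) now give $K\gtrsim\epsilon^{-1/s-2d/(2\gamma+1)}$. Choose $\gamma$ close to $\beta$.

(b) For the upper bound take $\sigma_i=\epsilon^2$. Let $F$ be the standard normal law rounded to the nearest point of a grid of mesh $\epsilon^4$ in $Q_{1/\epsilon}$. By (5.1) and the finite first moment of $\psi$, we have $\|p_{F,\sigma}-\phi\|_1\lesssim\epsilon^2$. So $K(\epsilon)\le\epsilon^{-C}$.

For the lower bound, pass to the first marginal, so that $d=1$. Let $F$ have $K$ atoms, with $\|p_{F,\sigma}-\phi\|_1\le2\epsilon$. By Lemma 3, $c/K\le\sigma\le C$. The function $J$ is entire and not identically zero, so $|J(y)|\ge c|y|^N$ near zero for some integer $N\ge0$.

Fix a sufficiently small $t>0$. Then $|J(\sigma t)|\gtrsim K^{-N}$, and $|\hat F(t)|\ge|\hat p_{F,\sigma}(t)|\ge1/2$. By (6.2),
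$$K^{-N}\lesssim h^{-s}\epsilon+hK.$$
Taking $h$ to be a small multiple of $K^{-N-1}$ gives $\epsilon\gtrsim K^{-N-s(N+1)}$. □

**Proof of Lemma 3** Choose $a$ with $P_0(Q_a)\ge3/4$. Then $p_{F,\sigma}$ gives mass at least $1/2$ to $Q_a$. Its $i$th marginal density is at most $\|\psi\|_\infty/\sigma_i$, so $\sigma_i\le4a\|\psi\|_\infty$.

Next choose $Z$ with $\int_{Q_Z}\Psi\ge1/2$. The mixture gives mass at least $1/2$ to a union of $K$ boxes, each of volume $(2Z)^d\prod_i\sigma_i$. That union has $P_0$-mass at least $1/4$. Hence $K(2Z)^d\|f_0\|_\infty\prod_i\sigma_i\ge1/4$. □

## References

[1] Castillo, I. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2 (2008), 1281–1299.

[2] de Jonge, R., and van Zanten, J. H. Adaptive nonparametric Bayesian inference using location-scale mixture priors. *Ann. Statist.* 38 (2010), 3300–3320.

[3] Devroye, L. Consistent deconvolution in density estimation. *Canad. J. Statist.* 17 (1989), 235–239.

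[4] Dũng, D., and Micchelli, C. A. Multivariate approximation by translates of the Korobov function on Smolyak grids. *J. Complexity* 29 (2013), 424–437.

[5] Epanechnikov, V. A. Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14 (1969), 153–158.

[6] Gao, F., and van der Vaart, A. Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electron. J. Stat.* 10 (2016), 608–627.

[7] Ghosal, S., Ghosh, J. K., and van der Vaart, A. Convergence rates of posterior distributions. *Ann. Statist.* 28 (2000), 500–531.

[8] Ghosal, S., and van der Vaart, A. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29 (2001), 1233–1263.

[9] Ghosal, S., and van der Vaart, A. Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* 35 (2007), 697–723.

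[10] Kruijer, W., Rousseau, J., and van der Vaart, A. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4 (2010), 1225–1257.

[11] Lo, A. Y. On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12 (1984), 351–357.

[12] Muliere, P., and Tardella, L. Approximating distributions of random functionals of Ferguson-Dirichlet priors. *Canad. J. Statist.* 26 (1998), 283–297.

[13] Richter, H. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* 3 (1957), 147–162.

[14] Rousseau, J. Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann. Statist.* 38 (2010), 146–180.

[15] Scricciolo, C. Adaptive Bayesian density estimation in $L^p$-metrics with Pitman-Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Anal.* 9 (2014), 475–520.

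[16] Shen, W., and Ghosal, S. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. Preprint, 2011. Early version of arXiv:1109.6406.

[17] Shen, W., Tokdar, S. T., and Ghosal, S. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100 (2013), 623–640.

[18] Smolyak, S. A. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4 (1963), 240–243.

[19] Wand, M. P., and Jones, M. C. *Kernel Smoothing*. Chapman and Hall, London, 1995.

[20] Wu, Y., and Ghosal, S. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2 (2008), 298–331.
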